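# Minimax Small-Loss Dynamic Regret for Gradient-Free Distributed Online Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents on a strongly connected digraph of diameter $\Delta$ that minimize a time-varying sum of convex Lipschitz functions in $\mathbb R^p$. Each agent sees two values of its own function per time-step. Pang and Hu bounded the dynamic regret by $\mathcal O(\omega_T^{1/3}T^{2/3})$ when the minimizer path length $\omega_T$ is known. We replace the horizon $T$ by the excess loss $L$ of an arbitrary comparator sequence of path length $P$. Neither $L$ nor $P$ is known, and no smoothness is assumed. For the average objective, the regret is
$$\tilde{\mathcal O}\Big(\sqrt{\sqrt p\,(\Delta+p/\sqrt N)(1+P)L}\Big),$$
plus a term linear in $1+P$, polylogarithmic in $T$ and quasi-polynomial in $p$. That term can be made polynomial in $p$ at the cost of a factor $p^{\varepsilon}$ in the leading term. A lower bound matches the leading term in all parameters, up to logarithms, on symmetric digraphs and directed cycles. The same algorithm also guarantees $\tilde{\mathcal O}(\sqrt{(\Delta+p/N)(1+P)T})$.

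## I. Introduction

A network that tracks a moving optimum from function values alone pays for three things: the optimum drifts, information takes time to cross the network, and each measurement reveals one direction only. Worst-case guarantees charge these costs against the whole horizon. In many tracking problems, however, some slowly moving trajectory is nearly optimal at almost every time-step. We ask how much the agents can gain from this when the objectives are only convex and Lipschitz.

*Related Works:* For two-point feedback on digraphs, Pang and Hu [1] obtained dynamic regret $\mathcal O(N^{4/3}p^{2/3}\omega_T^{1/3}T^{2/3})$, with $\omega_T$ known and network constants suppressed. Time-varying digraphs were treated in [2], and static regret of order $\sqrt T$ with compressed communication in [3]. With gradient feedback, distributed dynamic regret of order $\sqrt{T(1+\omega_T)}$ is known [4]; see also [5], [6]. For a single agent with two-point feedback, the line of work [7], [8], [9] reached $\mathcal O(\sqrt{pT(1+P)})$ against any comparator of path length $P$. Speedups in the number of agents for worst-case static regret appear in [10], [11].

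Bounds that scale with the comparator's loss are called small-loss bounds. Under smoothness they are known for dynamic regret [12] and for two-point feedback [13]. Without smoothness, a static bound follows from MetaGrad [14], and Sakaue [15] obtained minimax-optimal small-loss bounds. These two works concern a single learner with subgradients. We know of no such result for distributed dynamic regret with two-point feedback.

*Contributions:* Let $\Gamma=\Delta+p/\sqrt N$. We keep the assumptions of [1] on the objectives and the graph.

1. For every $1\le k\le\log_2(2p)$, we give an algorithm whose regret for the average objective, against all comparators at once, is
$$\tilde{\mathcal O}\Big(p^{\frac1{4k-2}}\sqrt{\sqrt p\,\Gamma(1+P)L}+p^{4k+9}\,\Gamma(1+P)\Big)$$
(Theorem 1). For the largest $k$, the factor $p^{1/(4k-2)}$ is at most $\sqrt2$.
2. For the regret studied in [1], the power of $T$ disappears, and $\omega_T$ can be replaced by the path length of any near-optimal sequence (Corollary 1).
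3. We prove a matching lower bound (Theorem 2). It shows that the estimation part of the regret decreases as $N^{-1/4}$, whereas it decreases as $N^{-1/2}$ in our worst-case bound.

Our algorithm differs from that of [1]. It uses shared randomness and relays measurements, and we do not claim that it is computationally efficient.

Several ingredients are borrowed. The potential is that of the perturbed leader [16], applied to a work function as in Sellke's functional Steiner point [17]. Its stability is proved by a change of measure, as in [18], and a contraction argument, as in [19]. We also use Lewis's change of density [20], the tilted averaging of [14] and the step-size grid of [21]. Estimating curvature-like terms from Gaussian probes is in the spirit of [22]. The new tools are the two estimators in Lemmas 5 and 6.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_\Omega$ is projection onto $\Omega$, and $a_+=\max\{a,0\}$. We set $0/0=0$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide absolute constants and absolute powers of $\log(2pNT)$.

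## II. Problem Formulation and Preliminaries

### A. Problem Definition

Agents $i=1,\dots,N$ have local objectives $f_i^t$ for $t=1,\dots,T$, fixed in advance. Put $f^t=\sum_if_i^t$ and $\bar f^t=f^t/N$.

**Assumption 1.** Each $f_i^t:\mathbb R^p\to\mathbb R$ is convex and $\hat D$-Lipschitz. The constraint set $\Omega$ is convex and compact, with $\rho=\sup_{x\in\Omega}\|x\|$.

**Assumption 2.** The communication digraph is strongly connected. Its diameter is $\Delta$, with $\Delta=1$ if $N=1$.

At time-step $t$, agent $i$ selects a decision $x_t^i\in\Omega$ and one further point of $\mathbb R^p$. It then observes $f_i^t$ at both points and sends a message to its out-neighbors. The agents know $N,\Delta,T,\hat D,\Omega$ and share their random draws. One agent can generate these draws and send them $\Delta$ steps ahead, which does not change the bounds below.

For a fixed comparator $u=(u_1,\dots,u_T)\in\Omega^T$, define the dynamic regret, path length and excess loss by
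$$\mathbf R_i(u)=\sum_t\big(f^t(x_t^i)-f^t(u_t)\big),\qquad P_T(u)=\sum_{t<T}\|u_{t+1}-u_t\|,$$
$$L_T(u)=\sum_t\Big(\bar f^t(u_t)-\min_\Omega\bar f^t\Big).$$
The regret in [1] is $\mathbf R_i(x^\star)$ for a sequence $x^\star$ of minimizers. There $P_T=\omega_T$ and $L_T=0$.

We scale so that $\hat D=\rho=1$. To restore units, multiply the bounds by $\hat D\rho$, and replace $P_T,L_T$ by $P_T/\rho$ and $L_T/(\hat D\rho)$. Passing to the affine hull of $\Omega$, we may also assume that $\Omega$ contains a ball $\mathcal B$ of radius $r_0>0$. No bound depends on $r_0$.

### B. Preliminaries

Fix an integer $1\le k\le\log_2(2p)$, and put
$$n=2pNT,\qquad \ell=\lceil c_0\log_2^2n\rceil,\qquad\delta=2^{-\ell},\qquad\Lambda=\ell\sqrt p.$$
We use the following terms, where $C$ does not depend on $c_0$.

- A quantity is *moderate* if it is at most $(n\ell)^{Ck}$.
- It is *negligible* if it is at most a moderate multiple of $\delta$. We write $\epsilon$ for any negligible quantity.
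- An event is *rare* if its probability is at most a moderate multiple of $e^{-\ell^2/4}$.

By Cauchy–Schwarz, a rare event contributes negligibly to the mean of a variable with moderate second moment. For $Z\sim\mathcal N(0,I_p)$ and fixed $w$, the events $|\langle w,Z\rangle|>\ell\|w\|$ and $\|Z\|>\Lambda$ are rare. We take the absolute constant $c_0$ so large that $\ell$ exceeds the other constants below and each negligible quantity below is at most $(n\ell)^{-2}$.

For continuous $W:\Omega\to\mathbb R$, define
$$\Psi(W)=\mathbf E\max_{u\in\Omega}\{W(u)+\langle Z,u\rangle\},\qquad\Phi(W)=e^{\Psi(W)},$$
$$\mathcal MW(u)=\max_{v\in\Omega}\{W(v)-\Lambda\|u-v\|\}.$$
Both $\Psi$ and $\Phi$ are convex in $W$, and $\Psi(W)\ge\max W$. The maximum in $\Psi$ is a convex function of $Z$, hence differentiable almost everywhere. So its maximizer $U_W$ is almost surely unique.

**Lemma 1.** Let $x\in\Omega$ and $V=x-U_W$.

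1) $\Psi(\mathcal MW)\le\Psi(W)+\epsilon$.

2) If $\varphi(u)=\langle w,x-u\rangle$ with $\|w\|\le1/\ell$, then
$$\frac{\Phi(W+\varphi)}{\Phi(W)}\le1+\langle w,\mathbf EV\rangle+\mathbf E\big[\langle w,V\rangle\langle w,2\mathbf EV-Z\rangle\big]+C\ell^2\|w\|^2\,\mathbf E|\langle w,V\rangle|+\epsilon.$$

3) If $\varphi(x)=0$ and $|\varphi(u)-\varphi(u')|\le\|B(u-u')\|$, where $B$ is symmetric and $\sqrt{2p}\|B\|\le1/\ell$, then
$$\frac{\Phi(W+\varphi)}{\Phi(W)}\le1+\mathbf E\varphi(U_W)+C\ell\sqrt p\,\|B\|\,\mathbf E\|BV\|+\epsilon.$$

*Proof:* For 1), applying $\mathcal M$ raises the perturbed maximum by at most $2(\|Z\|-\Lambda)_+$.

For 2), let $W^*(z)=\max_u\{W(u)+\langle z,u-x\rangle\}$, so that $\nabla W^*(Z)=-V$. The change of $\Psi$ is $D(w)=\mathbf E[W^*(Z-w)-W^*(Z)]$. Convexity and a Gaussian change of measure give
$$\langle w,\mathbf EV\rangle\le D(w)\le\mathbf E\langle-w,\nabla W^*(Z-w)\rangle=\mathbf E\big[\langle w,V\rangle e^{-\langle w,Z\rangle-\|w\|^2/2}\big].$$
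Outside a rare event, the exponential is $1-\langle w,Z\rangle+\mathcal O(\ell^2\|w\|^2)$. Hence
$$0\le D(w)-\langle w,\mathbf EV\rangle\le-\mathbf E[\langle w,V\rangle\langle w,Z\rangle]+C\ell^2\|w\|^2\,\mathbf E|\langle w,V\rangle|+\epsilon.\tag{1}$$
The right side is at most $C\ell\|w\|\,\mathbf E|\langle w,V\rangle|+\epsilon$. Since $\mathbf E|\langle w,V\rangle|\le1$, we get
$$D(w)^2\le2\langle w,\mathbf EV\rangle^2+C\ell^2\|w\|^2\,\mathbf E|\langle w,V\rangle|+\epsilon.$$
Now use $|D(w)|\le2\|w\|\le1$ and $e^D\le1+D+D^2$.

For 3), let $w=\sqrt2B\mathsf r$, with $\mathsf r$ uniform on $\{\pm1\}^p$. Khintchine's inequality gives $\|Bv\|\le\mathbf E_{\mathsf r}|\langle w,v\rangle|\le\sqrt2\|Bv\|$. For fixed $z$, let $u_\pm$ maximize $W\pm\varphi+\langle z,\cdot-x\rangle$. Since
$$\varphi(u_+)-\varphi(u_-)\le\mathbf E_{\mathsf r}|\langle w,u_+-u_-\rangle|,$$
the two maxima sum to at most $\mathbf E_{\mathsf r}[W^*(z+w)+W^*(z-w)]$. Also $\Psi(W\pm\varphi)\ge\Psi(W)\pm\mathbf E\varphi(U_W)$. Thus $D=\Psi(W+\varphi)-\Psi(W)$ satisfies, by (1),
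$$0\le D-\mathbf E\varphi(U_W)\le\mathbf E_{\mathsf r}[D(w)+D(-w)]\le C\ell\sqrt p\|B\|\,\mathbf E\|BV\|+\epsilon.$$
Finally, $|D|\le2\|B\|\le1$ and $|\mathbf E\varphi(U_W)|\le\mathbf E\|BV\|$. So $D^2$ obeys the same upper bound, and the claim follows. $\square$

**Lemma 2** (cf. [20]). If $\|V\|\le2$, there is a matrix $\delta^2I\preceq\Sigma\preceq9I$ with
$$\Sigma=\delta^2I+\mathbf E\big[VV^\top/\|\Sigma^{-1/2}V\|\big].$$
It satisfies $\mathbf E\|\Sigma^{-1/2}V\|\le p$.

*Proof:* The integrand has norm at most $6$, so the right side maps $\{\delta^2I\preceq\Sigma\preceq9I\}$ continuously into itself. Brouwer's theorem gives a fixed point. Multiply by $\Sigma^{-1}$ and take traces. $\square$

The next lemma replaces a random vector correlated with $\tilde V$ by a Lipschitz function of the direction of $\tilde V$.

**Lemma 3.** Let $\tilde V\in\mathbb R^p$ and $Y$ be jointly distributed, with $\mathbf E\|\tilde V\|\le p$ and $\|Y\|\le2\Lambda$. Put $\theta=\tilde V/\|\tilde V\|$. There is an $80\ell^2p^{5/2}$-Lipschitz map $F$ with $\|F\|\le2\Lambda$ such that, for every $w$,
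$$\big\|\mathbf E[\tilde VF(\theta)^\top]-\mathbf E[\tilde VY^\top]\big\|\le\tfrac1{10},\qquad\mathbf E\big[\|\tilde V\|\langle w,F(\theta)\rangle^{2k}\big]\le\mathbf E\big[\|\tilde V\|\langle w,Y\rangle^{2k}\big].$$

*Proof:* If $\tilde V=0$ almost surely, take $F=0$. Otherwise let $\mathbf E^*$ refer to the law reweighted by $\|\tilde V\|/\mathbf E\|\tilde V\|$. Under this law, let $O=\theta+\sigma_0Z'$, where $Z'$ is an independent standard Gaussian and $\sigma_0=1/(40\ell p^2)$. Draw $(\theta',Y')$ afresh from the conditional law of $(\theta,Y)$ given $O$.

Set $F(\theta)=\mathbf E^*[Y'\mid\theta]$. This is the Gaussian convolution of $o\mapsto\mathbf E^*[Y\mid O=o]$, so it is bounded by $2\Lambda$ and is $2\Lambda/\sigma_0$-Lipschitz. The triples $(\theta',Y',O)$ and $(\theta,Y,O)$ have the same law, so $\mathbf E^*\|\theta-\theta'\|\le2\sigma_0\sqrt p$. The first difference therefore has norm at most $p\cdot2\sigma_0\sqrt p\cdot2\Lambda=1/10$. The second claim is Jensen's inequality. $\square$

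## III. Online Gradient-Free Perturbed Leader

Ideally, a comparator with linearized regret $r=\langle g,x-u\rangle$ would receive the score $\eta r-\beta\eta^2|r|$. The penalty $|r|$ can be charged to the regret and the excess loss, and it cancels the second-order growth of the potential. Since $|r|$ is not observed, we use a surrogate. Its mean is at most $|r|$ for every comparator, yet it is large on average over the perturbed leaders.

The parameters are
$$K=\ell^7p^{\frac1{2k-1}},\qquad H=p^{2k+2},\qquad\Xi=\ell^{15}p^2H,\qquad\kappa=\ell^5H/\Xi^2,$$
$$\beta=2\ell^{11}K\Gamma,\qquad\eta_0=1/(p\beta H\Xi),\qquad\Theta=\ell^8\Delta(\Delta+p/N),\qquad\mu=r_0\delta^3.$$
Note that $1/\eta_0\ge\ell^{33}p^{11}\Delta$.

**Communication.** Divide time into blocks of $\Delta$ steps, the last possibly shorter. Run one copy of the procedure below on odd blocks and another on even blocks. Each agent produces one number $X_i$ per step, which is flooded through the graph. All data from a block reach every agent before the next block of the same copy. Hence all agents hold the same state.

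**State.** For each $\eta\in\{2^{-j}\eta_0:0\le j\le\ell\}$, keep a function $W_\eta$, initially the constant $-\Psi(0)$. For each $\gamma\in\{2^{-j}/(8\Delta):0\le j\le\ell\}$, keep a point $z_\gamma\in\Omega$ and a weight $\pi_\gamma$, initially $1$.

**Decision.** At the start of a block, put $y_\eta=\mathbf EU_{W_\eta}$ and
$$x=\frac{\sum_\eta\eta\Phi(W_\eta)y_\eta+\sum_\gamma\gamma\pi_\gamma z_\gamma}{\sum_\eta\eta\Phi(W_\eta)+\sum_\gamma\gamma\pi_\gamma}.\tag{2}$$
At step $t$ of the block, every agent plays $x_t=(1-\delta)x+\delta o_t$, with a fresh common $o_t$ uniform on $\mathcal B$.

**Geometry.** Consider a random index $\eta$ with probabilities proportional to $\eta^2\Phi(W_\eta)$, independent of $Z$, and let $V=x-U_{W_\eta}$. We write $\mathbf E_V$ for integration over $(\eta,Z)$. Take $\Sigma$ from Lemma 2, selected by a fixed rule, and define
$$Y=\Big(Z\mathbf 1_{\|Z\|\le\Lambda},\ x-y_\eta,\ \frac{\Sigma^{-1/2}V}{\|\Sigma^{-1/2}V\|}\Big)\in\mathbb R^{3p},\qquad M=\mathbf E_V[VY^\top],\qquad S=MM^\top+2\delta^2I.$$
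The third block of $M$ is $(\Sigma-\delta^2I)\Sigma^{-1/2}$, and the three blocks have norms at most $2,4,2$. Thus $\Sigma\preceq S\preceq26I$, and
$$\mathbf E_V\|S^{-1/2}V\|\le p.\tag{3}$$

Let $\mathcal S=\{2^j:-\ell\le j\le2\}$ and $J=3|\mathcal S|$. For $s\in\mathcal S$, let $\Pi_s$ project onto the eigenvectors of $S$ with eigenvalues in $[s^2,4s^2)$. Then $\sum_s\Pi_s=I$.

For a given $s$, let $A=(S+s^2I)^{1/2}$, and take $F$ from Lemma 3 for $(A^{-1}V,Y)$. For a unit vector $\theta$, define
$$b_\theta=A^{-1}MF(\theta)/K,\qquad q_\theta(w)=(w^\top\theta)(w^\top b_\theta)-\ell\,(w^\top b_\theta)^{2k},\quad w\in\mathbb C^p.$$

**Queries.** At each step, draw independently:

- a uniform scale $s\in\mathcal S$ and a uniform mode in $\{1,2,3\}$;
- standard Gaussian vectors $a,a',a_1,\dots,a_N$;
- fair bits $\iota_i$ and numbers $\zeta_i$ uniform on $[-\ell,\ell]$.

Agent $i$ computes $X_i=(f_i^t(x_t+\mu\xi_i)-f_i^t(x_t))/\mu$, with $\xi_i$ specified below. Put $Q_i=2\ell\iota_i\operatorname{sign}(X_i-\zeta_i)$, and let $\bar X,\bar Q$ be the averages over agents. With $\tau=6\ell^2/\sqrt N$, define
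$$\psi(y)=\operatorname{sign}(y)(|y|-\tau)_+,\qquad\chi(y)=\frac{\psi(y+2\ell/N)-\psi(y-2\ell/N)}{4\ell/N},$$
$$\lambda(y)=\min\Big\{1,\Big(\frac{|y|}{2\ell s}-1\Big)_+\Big\}.$$

*Mode 1.* All agents use $\xi_i=\Pi_sa$. Set $\hat h_t=0$ and
$$\hat g_t=J\big(\bar X-\psi(\bar Q)\big)\Pi_sa.$$

*Mode 2.* Agent $i$ uses $\xi_i=\Pi_sa$ if $\iota_i=1$, and $\xi_i=\Pi_sa_i$ otherwise. Set $\hat h_t=0$ and
$$\hat g_t=J\chi(\bar Q)\,\frac2N\sum_{i:\iota_i=0}X_i\xi_i.$$

*Mode 3.* All agents use $\xi_i=Aa$. Set $\hat g_t=0$. With $\theta=A^{-1}v/\|A^{-1}v\|$ and $\mathrm i=\sqrt{-1}$, set
$$\hat h_t(v)=\Xi s\|A^{-1}v\|\,\lambda(\bar X)\Big[\Big(\cos\frac{\bar X}{\Xi s}-1\Big)\operatorname{Re}q_\theta(a'+\mathrm ia)-\kappa\Big].\tag{4}$$

Finally, project $\hat g_t$ onto the ball of radius $\ell^4\sqrt p$, and reset $\hat h_t$ to zero if $\max\{\|a\|,\|a'\|\}>\Lambda$.

**Update.** With sums over the block, put $G=\sum_t\hat g_t$, $\alpha_\gamma=\gamma\langle G,x-z_\gamma\rangle$ and
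$$\varphi_\eta(u)=\eta\langle G,x-u\rangle-\beta\eta^2\sum_t\hat h_t(x-u).$$
The new state is
$$W_\eta\leftarrow\mathcal M(W_\eta+\varphi_\eta),\qquad z_\gamma\leftarrow\Pi_\Omega[z_\gamma-\gamma G],\qquad\pi_\gamma\leftarrow\pi_\gamma\frac{1+\alpha_\gamma+\alpha_\gamma^2}{1+8\gamma^2\Theta}.\tag{5}$$

## IV. Performance Analysis via Dynamic Regret

In Lemmas 4–7 we fix a block and condition on everything before it. Since $x_t$ has a density, the gradients $g_i^t=\nabla f_i^t(x_t)$ exist almost surely. Put
$$g_t=\frac1N\sum_ig_i^t,\qquad m_t=\|M^\top g_t\|.$$
Let $B_t=7H\Xi s\lambda(\bar X)A^{-1}$ in mode 3, and $B_t=0$ otherwise. Then $\|B_t\|\le7H\Xi$. We call $\hat g_t,\hat h_t,B_t$ *ideal* when they are computed with $\langle g_i^t,\xi_i\rangle$ in place of $X_i$.

**Lemma 4.** The expected distance between the actual and ideal versions of $\hat g_t$, $B_t$ and $\hat h_t$ is negligible. For $\hat h_t$, the distance is the supremum over $\|v\|\le2$.

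*Proof:* Fix $\xi_i$ and let $d(y)=(f_i^t(y+\mu\xi_i)-f_i^t(y))/\mu$. Then $|d|\le\|\xi_i\|$, and convexity gives
$$d(x_t-\mu\xi_i)\le\langle g_i^t,\xi_i\rangle\le d(x_t)=X_i.$$
The point $x_t$ is uniform on a ball of radius $\delta r_0$. Shifting it by $\mu\xi_i$ changes its law by at most $p\mu\|\xi_i\|/(2\delta r_0)$ in total variation. Hence
$$\mathbf E_{o_t}|X_i-\langle g_i^t,\xi_i\rangle|\le p\delta^2\|\xi_i\|^2.$$
Over $\zeta_i$, the two versions of $Q_i$ differ with probability at most $|X_i-\langle g_i^t,\xi_i\rangle|$. For fixed $Q_1,\dots,Q_N$, the bounded vector $\hat g_t$ is $2J\|\xi_i\|$-Lipschitz in $X_i$. Both $B_t$ and $\hat h_t(v)$ are Lipschitz in $\bar X$, with constant a moderate multiple of $1/\delta$. Taking expectations proves the claim. $\square$

In the next two lemmas, expectations refer to the ideal versions and are also conditioned on $x_t$. The first says that the estimator has, up to logarithms, the smaller of the variances given by a common direction and by independent directions.

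**Lemma 5.** We have $\|\mathbf E\hat g_t-g_t\|\le\epsilon$ and, for each $s\in\mathcal S$,
$$\mathbf E\|\Pi_s\hat g_t\|^2\le\ell^6\Big(\|\Pi_sg_t\|^2+p\min\{\|\Pi_sg_t\|^2,1/N\}\Big)+\epsilon.$$

*Proof:* See Appendix A. $\square$

**Lemma 6.** Both versions satisfy $\hat h_t(0)=0$ and $|\hat h_t(v)-\hat h_t(v')|\le\|B_t(v-v')\|$. Moreover:

1) $\mathbf E\hat h_t(v)\le|\langle g_t,v\rangle|+\epsilon$ whenever $\|v\|\le2$;

2) $\mathbf E\,\mathbf E_V\hat h_t(V)\ge m_t/(K\ell^2)-\epsilon$;

3) $\mathbf E\big[\|B_t\|\,\mathbf E_V\|B_tV\|\big]\le49pH^2\Xi^2m_t+\epsilon$.

*Proof:* See Appendix B. $\square$

Define the total potential $\Upsilon=\sum_\eta\Phi(W_\eta)+\sum_\gamma\pi_\gamma$, and let $\Upsilon^+$ be its value after (5).

**Lemma 7.** $\mathbf E\|G\|^2\le\Theta$ and $\mathbf E\Upsilon^+\le(1+\epsilon)\Upsilon$.

*Proof:* The estimates are bounded by moderate numbers. They enter the expectations below through functions with moderate Lipschitz constants. By Lemma 4, we may therefore use ideal estimates in those expectations. Given the points $x_t$ of the block, ideal estimates at different steps are independent.

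Write $G_s=\Pi_sG$. Lemma 5 gives $\|\mathbf EG\|\le2\Delta$ and $\mathbf E\|G\|^2\le\Theta$. Since $\min\{b^2,1/N\}\le b/\sqrt N$ for $b\ge0$, it also gives, conditionally on the $x_t$,
$$\mathbf E\|G_s\|^2\le\Big(\sum_t\|\Pi_sg_t\|\Big)^2+\sum_t\mathbf E\|\Pi_s\hat g_t\|^2+\epsilon\le2\ell^6\Gamma\sum_t\|\Pi_sg_t\|+\epsilon.\tag{6}$$

We have $\mathbf E\alpha_\gamma\ge-1/2$ and $\mathbf E\alpha_\gamma^2\le4\gamma^2\Theta$. So the new weights satisfy
$$\mathbf E\pi_\gamma^+\le\pi_\gamma\big(1+\gamma\langle\mathbf EG,x-z_\gamma\rangle\big).\tag{7}$$

Next, $\varphi_\eta$ is a convex combination of

- the linear functions $2|\mathcal S|\eta\langle G_s,x-\cdot\rangle$, each with weight $1/(2|\mathcal S|)$;
- the functions $-2\Delta\beta\eta^2\hat h_t(x-\cdot)$, each with weight $1/(2\Delta)$, padded with zeros in a short block.

As $\|G_s\|\le\ell^4\sqrt p\,\Delta$ and $\|B_t\|\le7H\Xi$, the choice of $\eta_0$ lets us apply Lemma 1-2) to the first kind and Lemma 1-3) to the second. Use convexity of $\Phi$ and sum over $\eta$. Put $\mathcal Z=\sum_\eta\eta^2\Phi(W_\eta)\le\Upsilon$.

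For each $s$, the quadratic terms of Lemma 1-2) sum to
$$2|\mathcal S|\mathcal Z\,\mathbf E_V\big[\langle G_s,V\rangle\langle G_s,2(x-y_\eta)-Z\rangle\big]\le\mathcal Z\big(6|\mathcal S|\,\|G_s\|\|M^\top G_s\|+\epsilon\big),$$
by the definition of the first two blocks of $Y$. Here $\|M^\top G_s\|\le2s\|G_s\|$. By (3), $\mathbf E_V|\langle G_s,V\rangle|\le2ps\|G_s\|$. So the cubic terms sum to at most $C\ell^4\eta_0ps\|G_s\|^3\mathcal Z\le s\|G_s\|^2\mathcal Z$. Altogether,
$$\sum_\eta\Phi(W_\eta+\varphi_\eta)\le\sum_\eta\Phi(W_\eta)\big(1+\eta\langle G,x-y_\eta\rangle+\epsilon\big)+\mathcal Z(\mathcal D_1-\mathcal D_2+\mathcal D_3),\tag{8}$$
where
$$\mathcal D_1=C\ell\sum_ss\|G_s\|^2,\qquad\mathcal D_2=\beta\sum_t\mathbf E_V\hat h_t(V),\qquad\mathcal D_3=C\ell\sqrt p\,\Delta\beta^2\eta_0^2\sum_t\|B_t\|\,\mathbf E_V\|B_tV\|.$$

Note that $s\|\Pi_sg_t\|\le\|S^{1/2}g_t\|\le m_t+2\delta$ and $\beta\eta_0H\Xi=1/p$. Conditionally on the $x_t$, (6) and Lemma 6 yield
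$$\mathbf E\mathcal D_1\le\ell^9\Gamma\sum_tm_t+\epsilon,\qquad\mathbf E\mathcal D_2\ge2\ell^9\Gamma\sum_tm_t-\epsilon,\qquad\mathbf E\mathcal D_3\le C\ell\Delta\sum_tm_t+\epsilon.$$
Thus the last term of (8) has mean at most $\epsilon\Upsilon$. The terms linear in $\mathbf EG$ in (7) and (8) sum to zero by (2). Lemma 1-1) accounts for $\mathcal M$. $\square$

We can now bound the regret.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $1\le k\le\log_2(2p)$. For every agent $i$ and every comparator $u$, with $P=P_T(u)$ and $L=L_T(u)$, the algorithm of Section III satisfies both
$$\frac{\mathbf E[\mathbf R_i(u)]}N\le\tilde{\mathcal O}\Big(p^{\frac1{4k-2}}\sqrt{\sqrt p\,\Gamma(1+P)L}+p^{4k+9}\,\Gamma(1+P)\Big)\tag{9}$$
and
$$\frac{\mathbf E[\mathbf R_i(u)]}N\le\tilde{\mathcal O}\Big(\sqrt{(\Delta+p/N)(1+P)T}\Big).\tag{10}$$

*Proof:* Let $\bar u_t$ be the comparator at the first step of the block containing $t$, and let $x$ be the point (2) of that block. Put
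$$r_t=\langle g_t,x-\bar u_t\rangle,\qquad d_t=\bar f^t(x_t)-\bar f^t(u_t),\qquad R=\mathbf E\sum_td_t.$$
Thus $R=\mathbf E[\mathbf R_i(u)]/N$. Convexity and the block length give
$$r_t\ge d_t-\|u_t-\bar u_t\|-2\delta,\qquad\sum_t\|u_t-\bar u_t\|\le\Delta P.\tag{11}$$

**Step 1.** Bound of the potential.

In each copy, $\Upsilon$ starts at $2(\ell+1)$. By Lemma 7, its final mean is at most $4(\ell+1)\le e^\ell$. By Jensen's inequality, the final state satisfies
$$\mathbf E\Psi(W_\eta)\le\ell,\qquad\mathbf E\log\pi_\gamma\le\ell.\tag{12}$$

**Step 2.** Proof of (9).

Let $\bar u,\bar u'$ be the comparators of consecutive blocks of one copy. By (5), the updated function satisfies
$$W_\eta^+(\bar u')\ge W_\eta(\bar u)+\varphi_\eta(\bar u)-\Lambda\|\bar u'-\bar u\|.$$
Initially $W_\eta\ge-\sqrt p$, and at the end $\max W_\eta\le\Psi(W_\eta)$. Sum over the blocks, take expectations, and use (12) and Lemmas 4, 5 and 6-1). Adding the two copies gives
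$$\mathbf E\sum_t\big(r_t-\beta\eta|r_t|\big)\le C\Lambda(1+P)/\eta.$$
Since $\beta\eta\le1/2$, the map $r\mapsto r-\beta\eta|r|$ is increasing and $3/2$-Lipschitz. By (11) and $\Delta\le1/\eta$, the same bound holds with $d_t$ in place of $r_t$.

Because $x_t\in\Omega$, we have $|d_t|\le d_t+2(\bar f^t(u_t)-\min_\Omega\bar f^t)$. Therefore
$$R\le4\beta\eta L+C\Lambda(1+P)/\eta$$
for every $\eta$ in the grid. As $L\le2T$, the grid contains a point within a factor $2$ of $\min\{\eta_0,\sqrt{\Lambda(1+P)/(\beta L)}\}$, read as $\eta_0$ if $L=0$. So
$$R\le C\sqrt{\beta\Lambda(1+P)L}+C\Lambda(1+P)/\eta_0.$$
Finally, $\beta\Lambda=2\ell^{19}p^{1/(2k-1)}\sqrt p\,\Gamma$ and $\Lambda/\eta_0\le2\ell^{34}p^{4k+9}\Gamma$.

**Step 3.** Proof of (10).

If $\Delta(1+P)>T$, the trivial bound $R\le2T$ suffices. Assume otherwise. Nonexpansiveness of the projection gives, for each copy,
$$\sum_{\rm blocks}\langle G,z_\gamma-\bar u\rangle\le\frac{2+2P}\gamma+\frac\gamma2\sum_{\rm blocks}\|G\|^2.$$
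Also $\log(1+\alpha+\alpha^2)\ge\alpha-\alpha^2/2$ for all real $\alpha$. So (12) and Lemma 7 imply
$$\mathbf E\sum_{\rm blocks}\langle G,x-z_\gamma\rangle\le\frac\ell\gamma+\sum_{\rm blocks}10\gamma\Theta.$$
There are at most $2T/\Delta$ blocks. Add these bounds over both copies and use (11) with Lemmas 4 and 5:
$$R\le C\ell(1+P)/\gamma+C\ell^8\gamma(\Delta+p/N)T.$$
The value $\sqrt{(1+P)/((\Delta+p/N)T)}$ is at most $1/\Delta$, and the grid contains a point within a factor $16$ of it. This proves (10). $\square$

**Corollary 1.** With $k=1$, the regret against any sequence of minimizers satisfies
$$\mathbf E[\mathbf R_i(x^\star)]\le N\min_{u\in\Omega^T}\Big\{2L_T(u)+\tilde{\mathcal O}\big(p^{13}\Gamma(1+P_T(u))\big)\Big\}.$$
In terms of $\omega_T$ alone,
$$\mathbf E[\mathbf R_i(x^\star)]\le\tilde{\mathcal O}\Big(N\min\Big\{p^{13}\Gamma(1+\omega_T),\ \sqrt{(\Delta+p/N)(1+\omega_T)T}\Big\}\Big).$$

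*Proof:* Use $\mathbf R_i(x^\star)=\mathbf R_i(u)+NL_T(u)$ and apply the arithmetic–geometric mean inequality in (9). For the second bound, take $u=x^\star$ in Theorem 1. $\square$

**Remark 1.** Let $\omega_T\ge1$. Combining the last bound with the trivial bound $2NT$ and $\Delta\le N$ gives $\tilde{\mathcal O}(N^{4/3}p^{1/3}\omega_T^{1/3}T^{2/3})$. So, up to logarithms, Corollary 1 implies the rate of [1] for all $N,p,T$, without knowledge of $\omega_T$.

It also covers problems where bounds in terms of $\omega_T$ say nothing. On a centered square, take $\bar f^t(x)=|x_1|/2+(-1)^tx_2/(2T)$. Then $\omega_T$ is of order $T$, while $u\equiv0$ has $P_T=0$ and $L_T\le1/2$.

## V. Optimality of the Bound

Let $\Delta_0$ be the largest integer such that, for some agent $i$, at least half of the agents $j$ satisfy $\max\{1,\operatorname{dist}(j,i)\}\ge\Delta_0$. On a directed cycle, $\Delta_0\ge\Delta/2$. The same holds on any symmetric digraph, because each vertex is at distance at least $\Delta/2$ from one end of a diameter. Put $\Gamma_0=\Delta_0+p/\sqrt N$.

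The proof below adapts the standard delay and testing constructions (see [5], [23]). The added difficulty is to keep the excess loss small without revealing information.

**Theorem 2.** Let $\Omega=[-p^{-1/2},p^{-1/2}]^p$ and $P\ge0$, and suppose
$$2\sqrt p\,\Gamma_0(1+P)\le L\le T/\sqrt{Np}.$$
Consider any algorithm in the model of Section II, with messages of any size. There are convex $1$-Lipschitz objectives, an agent $i$, and a comparator with $P_T(u)\le P$ and $L_T(u)\le L$ such that
$$\frac{\mathbf E[\mathbf R_i(u)]}N\ge\frac c\ell\sqrt{\sqrt p\,\Gamma_0(1+P)L}.$$

*Proof:* We give one random instance for each term of $\Gamma_0$. Averaging then yields a fixed instance. Both use $m=1+\lfloor P/2\rfloor$ independent epochs, followed by zero objectives. Note that $(1+P)/3\le m\le1+P$. The comparator changes only between epochs, so $P_T(u)\le P$.

**Step 1.** The communication term.

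Take $i$ and the far agents from the definition of $\Delta_0$. Let $n_1=\lfloor L/(2m\Delta_0\sqrt p)\rfloor\ge1$. In each epoch, each coordinate $j$ receives $n_1$ intervals of $\Delta_0$ steps. During an interval, all far agents have the objective $\pm x_j$, with one fresh fair sign. The other agents have objective zero.

This uses $mpn_1\Delta_0\le T$ steps. Each step has excess loss at most $2/\sqrt p$, so the total is at most $L$.

The decisions of agent $i$ during an interval are independent of its sign, so its expected loss is zero. Let the comparator be the best vertex of $\Omega$ in each epoch. A sum of $n_1$ fair signs has mean absolute value at least $\sqrt{n_1/2}$. Hence
$$\mathbf E[\mathbf R_i(u)]/N\ge\tfrac12m\Delta_0\sqrt{pn_1/2}\ge c\sqrt{\sqrt p\,\Delta_0\,mL}.$$

**Step 2.** The estimation term.

Let each epoch have $n_2=\lfloor\sqrt{Np}\,L/m\rfloor\ge p^2$ steps, so $mn_2\le T$. Set
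$$\sigma=\frac1{8\ell\sqrt p},\qquad\alpha=\sigma\sqrt{\frac p{8Nn_2}},\qquad\tau_0=\frac1{4\sqrt{Np}}.$$
In each epoch, draw $\vartheta$ uniformly from $\{\pm1\}^p$ and put $u_t=\vartheta/\sqrt p$. Given $\vartheta$, draw independent $g_i^t\sim\mathcal N(-\alpha\vartheta,\sigma^2I)$, with average $g_t$ over agents. Define
$$f_i^t(x)=\langle g_i^t,x\rangle+\max\big\{0,\ -\langle g_t,x\rangle-3\tau_0,\ (\|x\|-2)/2\big\}.\tag{13}$$
On $\Omega$, we have $\bar f^t(x)=\max\{\langle g_t,x\rangle,-3\tau_0\}$.

Note that $\alpha\sqrt p\le\sigma/\sqrt N$ and $\tau_0=2\ell\sigma/\sqrt N$. So for any $y$ independent of the noise at step $t$, the event $|\langle g_t,y\rangle|>\tau_0\|y\|$ is rare. The event $\|g_i^t\|>1/4$ is also rare.

If some $\|g_i^t\|>1/4$ or some $|\langle g_t,u_t\rangle|>\tau_0$, replace all objectives by zero. The resulting objectives are always $1$-Lipschitz, and $L_T(u)\le4\tau_0mn_2\le L$.

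Now run the algorithm on the auxiliary instance obtained from (13) by deleting the middle entry of the maximum. Outside a rare event, at every point $y$ queried in this run, the deleted entry is at most
$$\tau_0(\|y\|-3)\le\max\{0,(\|y\|-2)/2\}.$$
By induction on $t$, the two runs coincide outside a rare event. Therefore
$$\mathbf E[\mathbf R_i(u)]/N\ge\mathbf E\sum_t\langle g_t,x_t^i-u_t\rangle-\epsilon,$$
where the right side refers to the auxiliary run.

Fix an epoch, and condition on earlier epochs and the algorithm's randomness. Let $\mathbb P_\vartheta$ be the law of all observations in the epoch, and let $\vartheta^j$ be $\vartheta$ with coordinate $j$ flipped. At each step, each agent observes the projection of $g_i^t$ onto a subspace of dimension at most two, determined by the past. The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^j})\le4Nn_2\alpha^2/\sigma^2=p/2.$$
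By Pinsker's and Jensen's inequalities, the corresponding total variation distances average at most $1/2$. Hence $\mathbf E\langle\vartheta,x_t^i\rangle\le\sqrt p/2$, and each step contributes at least $\alpha\sqrt p/2$. The total is
$$\tfrac12mn_2\alpha\sqrt p\ge\frac c\ell\sqrt{p^{3/2}N^{-1/2}\,mL},$$
which absorbs $\epsilon$. Taking the larger of the two bounds proves the theorem. $\square$

**Corollary 2.** Let $\Delta_0\ge\Delta/2$ and $k=\lfloor\log_2(2p)\rfloor$. Suppose $2p^{8k+18}\Gamma(1+P)\le L\le T/\sqrt{Np}$. On the cube of Theorem 2, the minimax value of $\max_i\mathbf E[\mathbf R_i(u)]/N$, over instances with $P_T(u)\le P$ and $L_T(u)\le L$, is
$$\tilde\Theta\bigg(\Big(p^{1/4}\sqrt\Delta+\frac{p^{3/4}}{N^{1/4}}\Big)\sqrt{(1+P)L}\bigg).$$

*Proof:* Here $p^{1/(4k-2)}\le\sqrt2$, and the first term of (9) dominates the second. Combine this with Theorem 2. $\square$

## VI. Conclusions

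For gradient-free distributed online optimization with nonsmooth convex objectives, the horizon in the dynamic regret can be replaced by the comparator's excess loss, up to logarithms. When $\Delta_0$ is comparable to $\Delta$, the leading term is optimal up to logarithms in the dimension, number of agents, diameter, path length and loss.

We have not optimized the additive term or the logarithmic powers. We do not know whether the exact leading term is compatible with an additive term polynomial in $p$, or with polynomial running time.

## Appendix

### A. Proof of Lemma 5

Drop the index $t$ and fix $s$. Put $\varrho=\|\Pi_sg\|$ and $A_i=\langle\Pi_sg_i,a\rangle$, with average $\bar A$. In modes 1 and 2 alike, $Q_i=2\ell\iota_i\operatorname{sign}(A_i-\zeta_i)$. Outside a rare event $\|\hat g\|\le3J\ell\Lambda$, so the final projection can be ignored.

*Mean.* Let $\bar Q_{-i}=\bar Q-Q_i/N$. If $|A_i|<\ell$, then given $a$, the variable $Q_i$ equals $0$ with probability $1/2$ and $\pm2\ell$ with probability $(1\pm A_i/\ell)/4$. So $\mathbf E[\psi(\bar Q)\mid a]$ is a Lipschitz function of $(A_1,\dots,A_N)$, with $i$th partial derivative
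$$\tfrac1N\mathbf 1_{|A_i|<\ell}\,\mathbf E[\chi(\bar Q_{-i})\mid a].$$
Gaussian integration by parts shows that the mean of $\hat g/J$ in mode 1 is
$$\Pi_sg-\frac1N\sum_i\mathbf E\big[\chi(\bar Q_{-i})\mathbf 1_{|A_i|<\ell}\big]\Pi_sg_i.$$
In mode 2, $\iota_i=0$ implies $\bar Q=\bar Q_{-i}$, which is independent of $(\iota_i,a_i)$. So the mean of $\hat g/J$ is
$$\frac1N\sum_i\mathbf E[\chi(\bar Q_{-i})]\,\Pi_sg_i.$$
Since $0\le\chi\le1$, the two means sum to $\Pi_sg$ up to a negligible vector. Each pair of scale and mode has probability $1/J$. Summing over $s$ proves the first claim.

*Second moment.* We have $\mathbf E[Q_i\mid a]=A_i$ when $|A_i|\le\ell$. By Hoeffding's inequality, outside a rare event,
$$|\bar Q-\bar A|\le\tau/3,\qquad|\bar A|\le\ell\varrho.$$
Also $2\ell/N\le\tau/3$.

Suppose $\varrho\le2\ell/\sqrt N$. Outside the rare event, $|\bar Q|\le2\tau/3$, so $\psi(\bar Q)=\chi(\bar Q)=0$. The second moment of $\hat g/J$ is then negligible in mode 2. In mode 1 it is at most
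$$\ell^2\varrho^2p+\epsilon\le4\ell^4p\min\{\varrho^2,1/N\}+\epsilon.$$

Suppose instead $\varrho>2\ell/\sqrt N$. Outside the rare event, $|\bar A-\psi(\bar Q)|\le4\tau/3$. So mode 1 gives at most $64\ell^4p/N+\epsilon$. In mode 2, the vectors $\frac2N(1-\iota_i)X_i\xi_i$ are independent, with means $\Pi_sg_i/N$ and second moments at most $2(p+2)/N^2$. As $\chi\le1$, mode 2 gives at most $\varrho^2+6p/N$.

Multiplying by $J^2$ and by the probability $1/J$ proves the second claim. $\square$

### B. Proof of Lemma 6

Drop the index $t$, so that $m=\|M^\top g\|$.

*Lipschitz property.* Since $\|A^{-1}M\|\le1$, Lemma 3 shows that $\|b_\theta\|\le2\sqrt p/\ell^6$ and that $\theta\mapsto b_\theta$ is $p^{5/2}/\ell^4$-Lipschitz. For $\|w\|\le2\Lambda$, we thus have $|w^\top b_\theta|\le p/\ell^4$ and $|q_\theta(w)|\le H$. The Lipschitz constant of $\theta\mapsto q_\theta(w)$ is at most
$$\frac{2\Lambda p}{\ell^4}+\frac{4\Lambda^2p^{5/2}}{\ell^4}+2k\ell\Big(\frac p{\ell^4}\Big)^{2k-1}\frac{2\Lambda p^{5/2}}{\ell^4}\le H.$$
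So the bracket in (4) is bounded by $3H$ and is $2H$-Lipschitz in $\theta$. Its positively homogeneous extension is $7H$-Lipschitz, which gives the stated $B_t$.

*An exact identity.* Condition on mode 3 and scale $s$. Put $\sigma=\|Ag\|$ and $w=Ag/(\Xi s)$. Then $\bar X\sim\mathcal N(0,\sigma^2)$ and $\bar X/(\Xi s)=\langle w,a\rangle$. Let
$$\hat q_\theta=(\cos\langle w,a\rangle-1)\operatorname{Re}q_\theta(a'+\mathrm ia).$$
Every nonconstant monomial in the coordinates of $a'+\mathrm ia$ has mean zero. Completing the square therefore gives
$$\mathbf E\big[e^{\pm\mathrm i\langle w,a\rangle}q_\theta(a'+\mathrm ia)\big]=e^{-\|w\|^2/2}\,\mathbf Eq_\theta(a'+\mathrm ia\mp w)=e^{-\|w\|^2/2}q_\theta(\mp w).$$
The polynomial $q_\theta$ is even, has real coefficients and vanishes at zero. Hence
$$\mathbf E\hat q_\theta=e^{-\|w\|^2/2}q_\theta(w).\tag{14}$$
For $\|v\|\le2$, the prefactor $\Xi s\|A^{-1}v\|$ is at most $2\Xi$. So the rare reset of $\hat h$ has negligible effect. Outside that event,
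$$|(1-\lambda(\bar X))\hat q_\theta|\le8\ell^2H/\Xi^2\le\kappa/2.\tag{15}$$

*Part 1).* Suppose $\sigma<10\ell s$. Outside a rare event, $|\bar X|\le10\ell^2s$, so $|\hat q_\theta|\le50\ell^4H/\Xi^2\le\kappa$ and $\hat h(v)\le0$.

Suppose $\sigma\ge10\ell s$. Then $\mathbf E\lambda(\bar X)\ge1/2$, and (15) gives
$$\mathbf E[\lambda(\bar X)(\hat q_\theta-\kappa)]\le\mathbf E\hat q_\theta+\epsilon.$$
The right side of (14) is at most $|\langle w,\theta\rangle|$, by the following cases.

- If $|\langle w,b_\theta\rangle|\le1$, then $q_\theta(w)\le|\langle w,\theta\rangle|$.
- If $|\langle w,b_\theta\rangle|>1$ and $\|w\|\le\ell$, then $q_\theta(w)\le0$.
- If $\|w\|>\ell$, then $e^{-\|w\|^2/2}\|w\|\|b_\theta\|\le1$.

Since $\Xi s\|A^{-1}v\|\langle w,\theta\rangle=\langle g,v\rangle$, part 1) follows by averaging over scales and modes.

*Part 3).* We have $m^2\le\sigma^2\le m^2+3s^2$. If $s\ge m$, then $\sigma\le2s$, so the event $\lambda(\bar X)\ne0$ is rare. Such scales contribute negligibly to parts 2) and 3). If $s<m$, then (3) gives
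$$\|B\|\,\mathbf E_V\|BV\|\le49H^2\Xi^2sp\le49pH^2\Xi^2m.$$

*Part 2).* Let $s<m$, so that $m\le\sigma\le2m$. Write $\tilde V=A^{-1}V$ and $\theta=\tilde V/\|\tilde V\|$. Then
$$\mathbf E_V[\tilde VY^\top]=A^{-1}M,\qquad\langle w,b_\theta\rangle=\frac{\langle M^\top g,F(\theta)\rangle}{\Xi sK}.$$
The first inequality of Lemma 3 gives
$$\Xi s\,\mathbf E_V\big[\|\tilde V\|\langle w,\theta\rangle\langle w,b_\theta\rangle\big]\ge\frac{m^2-\sigma m/10}{\Xi sK}\ge\frac{m^2}{2\Xi sK}.\tag{16}$$

For a unit vector $b$, we have $|\langle b,Y\rangle|\le2\ell$ except with probability $2e^{-\ell^2/2}$. Moreover, $\|\tilde V\|\le2/\delta$ and $\|Y\|\le2\Lambda$ always. With (3), this yields
$$\mathbf E_V\big[\|\tilde V\|\langle b,Y\rangle^{2k}\big]\le2p(2\ell)^{2k}.$$
Apply the second inequality of Lemma 3, together with $m\le\Xi s\|w\|\le2m$ and $\|w\|^{2k-1}e^{-\|w\|^2/2}\le(2k)^k\le\ell^k$. We obtain
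$$e^{-\|w\|^2/2}\,\Xi s\ell\,\mathbf E_V\big[\|\tilde V\|\langle w,b_\theta\rangle^{2k}\big]\le\frac{4\ell pm(4\ell^3)^k}{K^{2k}}\le\frac m{K\ell^2}.\tag{17}$$
The last step uses $K^{2k-1}=\ell^{14k-7}p$ and $(4\ell^3)^{k+1}\le\ell^{14k-7}$.

By (15), the factor $\lambda$ and the offset $\kappa$ lower the mean by at most $2\kappa\Xi sp\le m/(K\ell^2)$. Combining this with (14), (16) and (17), at each scale $s<m$,
$$\mathbf E\big[\mathbf E_V\hat h(V)\mid\text{mode }3,\ s\big]\ge e^{-\|w\|^2/2}\frac{m^2}{2\Xi sK}-\frac{2m}{K\ell^2}-\epsilon.$$

If $m<\Xi\delta$, then $m$ is negligible and part 2) follows. Otherwise, since $m\le5$, some $s\in\mathcal S$ satisfies $\Xi s\le m<2\Xi s$. At that scale $\|w\|\le4$, so the first term is at least $e^{-8}m/(2K)$. Averaging over scales and modes gives
$$\mathbf E\,\mathbf E_V\hat h(V)\ge\frac m{JK}\Big(\frac{e^{-8}}2-\frac{2|\mathcal S|}{\ell^2}\Big)-\epsilon\ge\frac m{K\ell^2}-\epsilon.\qquad\square$$

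## References

[1] Y. Pang and G. Hu, "Randomized gradient-free distributed online optimization via a dynamic regret analysis," arXiv:1903.07106.

[2] Y. Xiong, X. Li, K. You, and L. Wu, "Distributed online optimization in time-varying unbalanced networks without explicit subgradients," arXiv:2202.11313.

[3] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907.

[4] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, 2018.

[5] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," *COLT*, 2024.

[6] Y. Wan, "Black-box reductions for decentralized online convex optimization in changing environments," *COLT*, 2025.

[7] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," *ICML*, 2016.

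[8] P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou, "Bandit convex optimization in non-stationary environments," *JMLR*, 2021.

[9] C. He, B. Jiang, and S. Zhang, "Non-stationary bandit convex optimization: A near-optimal algorithm with two-point feedback," arXiv:2508.04654.

[10] K. K. Patel, L. Wang, A. Saha, and N. Srebro, "Federated online and bandit convex optimization," *ICML*, 2023.

[11] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404.

[12] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou, "Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization," *JMLR*, 2024.

[13] H. Yu, Y.-H. Yan, and P. Zhao, "Improved dimension dependence for bandit convex optimization with gradient variation," arXiv:2602.04761.

[14] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," *NeurIPS*, 2016.

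[15] S. Sakaue, "Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization," arXiv:2611.27572.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[17] M. Sellke, "Chasing convex bodies optimally," *SODA*, 2020.

[18] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari, "Online learning via the differential privacy lens," *NeurIPS*, 2019.

[19] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[20] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[21] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[22] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *COLT*, 2023.

[23] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.
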